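# Projection counts for symmetric conic feasibility that ignore the smallest eigenvalues

Claude

*Autonomous unpublished manuscript*

**Abstract** Zhang, Roos and Bai [1] study projection and rescaling algorithms for the problem

$$\text{find } x\in L\cap\Omega ,$$

with $L$ a linear subspace and $\Omega$ an open symmetric cone of rank $r$. Their best bound is $O(r^{3/2}D)$ iterations, where $D=\ln(1/\delta_\infty(L\cap\Omega))$. Newton's method needs only $O(D)$. We count exact projections onto $L$ and its rescalings, on feasible instances, and show that the cost of a few eigenvalues can be bounded however small they are. For the semidefinite cone of order $r$ we obtain three results.

1. A randomized algorithm uses $O(r^{1/3}D^{2/3})$ projections in expectation when $D\ge r$. It has a preprocessing step that we cannot perform in polynomial time.
2. If some solution has all but $k\ge1$ eigenvalues within a constant factor of the largest, a deterministic algorithm uses $O(rk)$ projections and never rescales $L$. Given a positive lower bound on $\delta_\infty$, its other work is polynomial.
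3. On this class, with $k\le r/2$, every deterministic algorithm that learns about $L$ only through projections needs $rk/12$ of them, whatever rescalings it uses.

The upper bounds are proved for all symmetric cones, with factors that depend on the dimension-to-rank ratios of the simple blocks and, in the first result, on the logarithm of the number of blocks.

**Keywords** Projection and rescaling · Symmetric cones · Condition measure · Oracle complexity

**Mathematics Subject Classification** 90C22 · 90C25 · 90C60

## 1 Introduction

Let $\Omega$ be the interior of a symmetric cone of rank $r$ in an $n$-dimensional space $V$, and let $L\subseteq V$ be a linear subspace. This paper is about the problem

$$\text{find } x\in L\cap\Omega . \tag{1}$$

It covers homogeneous linear, second-order cone and semidefinite systems. Write $M=L^\perp$, and write $P_H$ for the orthogonal projection onto a subspace $H$. The separation theorem and the self-duality of $\overline\Omega$ give the following alternative.

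**Lemma 1** *For every subspace $H$, either $H\cap\Omega\neq\emptyset$ or $H^\perp\cap\overline\Omega\ne\{0\}$, and not both.*

Chubanov [2] solved the linear case by alternating a von Neumann type basic procedure with rescalings of $L$, and Roos [3] sharpened its cuts. Extensions to symmetric cones are due to Peña and Soheili [4], Lourenço et al. [5], and Kanoh and Yoshise [6]. Zhang, Roos and Bai [1] measure progress by $\delta_\infty$, the largest determinant of a solution whose largest eigenvalue is one. With $D=\ln(1/\delta_\infty)$, their Theorem 2 states the total iteration bounds

$$O(\max\{r^3,r^2D\})\qquad\text{and}\qquad O(r^{3/2}D) \tag{2}$$

for a von Neumann type and an accelerated basic procedure. Each iteration makes a constant number of projections.

Better bounds are known if $L$ may be rescaled at every iteration. Damped Newton steps of the kind used in [7,8] need $O(1+D)$ projections. The path-following analysis of Dvurechensky and Nesterov [9] gives $O(1+\sqrt{D\ln(2r\kappa_0)})$, where $\kappa_0$ is the best ratio of the extreme eigenvalues of a solution. One tiny eigenvalue can make $\ln\kappa_0$ equal to $D$, so this bound is also linear in $D$ in the worst case. Finally, $n$ projections determine $L$. For the semidefinite cone, the best bound we know of in terms of $r$ and $D\ge1$ is therefore $O(\min\{D,r^2\})$.

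In this paper, the $k$ smallest eigenvalues of a semidefinite solution are handled with $O(rk)$ projections, regardless of their size. The difficulty is that their eigenspace is unknown and ranges over a continuum. Balancing $rk$ against the cost of the other eigenvalues gives $O(r^{1/3}D^{2/3})$ projections, which improves the known bound for $r\ll D\ll r^{5/2}$. This is a bound on projections by a randomized algorithm, and it is not a bound on running time. A deterministic algorithm with polynomial work achieves $O(rk)$ when the other eigenvalues are well conditioned. Theorem 1 states both results for all symmetric cones, and Theorem 2 gives the lower bound.

Several ideas come from earlier work.

- Section 3.1 specializes the scheme and the estimate of [9, Theorems 5 and 6]. It is included to make the paper self-contained.
- Keeping earlier vectors in a von Neumann type method goes back to Wolfe [10]. Paying a fixed price for each outlying eigenvalue is familiar from conjugate gradients [11].
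- Random measurements of low-rank matrices and of polynomial images are studied in [12,13]. Lemma 4 is a result of this kind, proved by double sampling as in [14].
- The lower bound uses a resisting oracle in the spirit of [15], with transversality conditions like those of [16].

## 2 Preliminaries

The facts below can be found in [17], and monotonicity of eigenvalues in [18]. The space $V$ is a Euclidean Jordan algebra with identity $e$ and inner product $\langle x,y\rangle=\operatorname{trace}(x\circ y)$. Every $x$ has a spectral decomposition $\sum_j\lambda_j(x)c_j$, where we take $\lambda_1(x)\le\dots\le\lambda_r(x)$. The Frobenius and operator norms are $\|x\|_F$ and $\|x\|$.

We write $x\preceq y$ if $y-x\in\overline\Omega$. Each $\lambda_j$ is monotone in this order, and inversion reverses the order on $\Omega$. The function $f(s)=\ln\det s$ is concave on $\Omega$, with gradient $s^{-1}$.

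Let $V=V_1\times\dots\times V_l$ with $V_i$ simple of rank $r_i$, and put

$$d=\max_i\frac{\dim V_i}{r_i},\qquad \Gamma=\lceil4d\rceil+\lceil\log_2l\rceil .$$

For real symmetric matrices of order $r$, we have $d=(r+1)/2$ and $\Gamma=2r+2$. In general $r_i\le2d$, so $\ln(2r)=O(\Gamma)$.

If $c$ is an idempotent of rank $k$, the Peirce space $V_0(c)=\{h:c\circ h=0\}$ is a subalgebra with identity $e-c$. In the Peirce decomposition of $V_i$, the spaces that involve a given primitive idempotent have total dimension $2\dim V_i/r_i-1$. Hence

$$\operatorname{codim}V_0(c)\le2dk. \tag{3}$$

Assume $L\cap\Omega\neq\emptyset$. The condition measures are

$$\delta_\infty=\max\{\det x:x\in L\cap\Omega,\ \|x\|=1\},\qquad \kappa_k=\inf_{x\in L\cap\Omega}\frac{\|x\|}{\lambda_{k+1}(x)},$$

with $\kappa_k=1$ for $k\ge r$. Thus $\kappa_k$ disregards the $k$ smallest eigenvalues and is nonincreasing in $k$. Let $\hat x$ attain $\delta_\infty$. Its eigenvalues lie in $[\delta_\infty,1]$, and

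$$\ln\kappa_k\le D/(k+1). \tag{4}$$

Let $Q_s$ be the quadratic representation of $s\in\Omega$, and put $T_s=Q_{s^{1/2}}$. This is a self-adjoint automorphism of $\Omega$, with $T_s^2=Q_s$, $T_se=s$ and $T_ss^{-1}=e$. For $u\in\Omega$,

$$(T_su)^{-1}=T_s^{-1}u^{-1},\qquad \det(T_su)=\det s\,\det u,\qquad Q_{T_su}=T_sQ_uT_s .$$

The rescaled spaces $L_s=T_sL$ and $M_s=T_s^{-1}M$ are orthogonal complements. One *projection* is one exact evaluation of $P_{L_s}y$, for a chosen $s\in\Omega$ and $y\in V$. It also gives $P_{M_s}y$. Our algorithms have no other access to $L$.

Let $x^*$ maximize $\det x$ subject to $x\in L\cap\Omega$ and $\langle e,x\rangle=r$. Put $s^*=(x^*)^{-1}$ and $\mathcal S=(e+M)\cap\Omega$.

**Lemma 2** *We have $s^*\in\mathcal S$, and $f(s)\le f(s^*)\le D$ for every $s\in\mathcal S$. At most $k$ eigenvalues of $s^*$ exceed $r\kappa_k$.*

*Proof* Optimality of $x^*$ gives $s^*\in\alpha e+M$ for some $\alpha$. Pairing with $x^*$ shows that $\alpha=1$.

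For $s\in\mathcal S$, the element $T_sx^*$ has trace $\langle s,x^*\rangle=r$. Its determinant is therefore at most one, which says that $f(s)\le f(s^*)$. Scaling $\hat x$ up to trace $r$ shows that $\det x^*\ge\delta_\infty$.

Finally, let $x\in L\cap\Omega$ and $\|x\|=1$. Then $T_{s^*}x$ has trace $\langle e,x\rangle\le r$, so $x\preceq rx^*$. For $k<r$ this gives $\lambda_{k+1}(x^*)\ge1/(r\kappa_k)$. ∎

## 3 Basic Procedure

We use two procedures. The first rescales at every step and benefits from a good starting point. The second keeps $L$ fixed and stores every projection it has computed.

### 3.1 A Path-Following Algorithm

**Algorithm 1** Path following$(L,s_0)$, where $s_0\in\mathcal S$

1. Set $s=s_0$, $g=s_0^{-1}$ and $\mu=1$.
2. Compute $v=P_{M_s}e$. If $\|v\|_F<1$, return $x=T_s^{-1}(e-v)$.
3. Compute $p=\mu P_{M_s}T_sg$. Put $a=\|p\|_F$, $\beta=1-\frac{2}{9a}$ and $h=v-\beta p$.
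4. Replace $(s,\mu)$ by $(s_+,\mu_+)=(T_s(e+h),\beta\mu)$, and go to line 2.

A returned point solves (1), because $e-v\in L_s\cap\Omega$. A *step* is one pass through lines 2–4 and costs two projections. The next lemma holds whether or not (1) is feasible.

**Lemma 3** *Algorithm 1 maintains $s\in\mathcal S$ and*

$$\|P_{M_s}T_s(s^{-1}-\mu g)\|_F\le\tfrac19 . \tag{5}$$

*In each step, $\frac34\le\beta<1$ and $f(s_+)-f(s)\ge a/12\ge2/27$.*

*Proof* Condition (5) holds initially. Suppose that it holds at the start of a step, so $\|v-p\|_F\le\frac19$. Since $\|v\|_F\ge1$, we get $a\ge\frac89$ and $\beta\ge\frac34$. The vector

$$h=(v-p)+\tfrac{2}{9a}\,p$$

lies in $M_s$ and has $\|h\|_F\le\frac13$. Thus $s_+=s+T_sh\in\mathcal S$.

The left side of (5) is the distance from $s^{-1}-\mu g$ to $L$ in the norm $\langle\cdot,Q_s\cdot\rangle^{1/2}$. By construction, $e-h-\mu_+T_sg\in L_s$. Therefore

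$$s_+^{-1}-\mu_+g\in T_s^{-1}u+L,\qquad u=(e+h)^{-1}-(e-h).$$Since $Q_{s_+}=T_sQ_{e+h}T_s$, the new squared distance is at most

$$\langle u,Q_{e+h}u\rangle=\sum_j\lambda_j(h)^4\le\tfrac1{81}.$$

For the last claim, use $\ln(1+t)\ge t-t^2$ for $|t|\le\frac13$:

$$f(s_+)-f(s)\ge\langle e,h\rangle-\|h\|_F^2=\langle v-h,h\rangle=\beta\langle p,h\rangle\ge\tfrac34\,a\left(\tfrac29-\tfrac19\right)=\tfrac a{12}.\qquad∎$$

**Proposition 1** *Suppose (1) is feasible. Put $\Theta=\langle s_0^{-1},s^*\rangle$ and $G=f(s^*)-f(s_0)$. Then $G\le r\ln\Theta$, and Algorithm 1 halts after at most $\sqrt{54\,G\ln(4\Theta)}$ steps.*

*Proof* The element $T_{s_0}^{-1}s^*$ has trace $\Theta$ and log-determinant $G$. This gives the first claim.

For $s\in\mathcal S$, let $\eta_1,\dots,\eta_r$ be the eigenvalues of $T_s^{-1}s^*$. Its inverse $T_sx^*$ has trace $r$, so

$$\theta(s):=\langle s^{-1},s^*-s\rangle=\sum_j\frac{(\eta_j-1)^2}{\eta_j}=\sum_j\frac{(\eta_j^{-1}-1)^2}{\eta_j^{-1}} .$$

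Consequently $\theta(s)\ge t^2/(1+t)$, both for $t=\|T_s^{-1}s^*-e\|_F$ and for $t=\|T_sx^*-e\|_F$.

Suppose a step is taken from $s$. The second value of $t$ is at least $\|v\|_F\ge1$, so $\theta(s)\ge\frac12$. The first value is at most $\theta(s)+1$. Since $T_s^{-1}s^*-e\in M_s$, condition (5) gives

$$\langle s^{-1}-\mu g,\,s^*-s\rangle\le\tfrac19(\theta(s)+1).$$

Also $\langle g,s^*-s\rangle\le\Theta$. Hence $\mu\Theta\ge(8\theta(s)-1)/9\ge\frac13$, and $\mu_+\ge1/(4\Theta)$.

Let $a_1,\dots,a_K$ be the values of $a$ in the first $K$ steps. The bound on $\mu_+$ gives $\sum_j2/(9a_j)\le\ln(4\Theta)$. Lemmas 2 and 3 give $\sum_ja_j\le12G$. By the Cauchy–Schwarz inequality, $K^2\le54\,G\ln(4\Theta)$. ∎

### 3.2 A Von Neumann Type Algorithm with Memory

The second procedure maintains a known subspace $H\subseteq L$. While $H$ yields no solution, the procedure projects an approximate dual certificate for $H$ onto $L$.

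**Algorithm 2** Projection with memory$(L,\epsilon)$, where $0\le\epsilon\le\delta_\infty/(4\sqrt r)$

1. Set $H=\operatorname{span}\{P_Le\}$.
2. Using only $H$, either return a point of $H\cap\Omega$, or find $y\succeq0$ with $\langle e,y\rangle=1$ and $\|P_Hy\|_F\le\epsilon$.
3. Compute $z=P_Ly-P_Hy$. Replace $H$ by $H+\mathbb Rz$, and go to line 2.

By Lemma 1, line 2 is always possible. For $\epsilon>0$ it can be carried out as follows. Run Algorithm 1 on $(H,e)$ until it halts or $\langle e,s\rangle\ge\sqrt r/\epsilon$. In the latter case take $y=s/\langle e,s\rangle$, which works because $P_Hs=P_He$.

Until that moment $f(s)\le r\ln(1/\epsilon)$. By Lemma 3, at most $1+\frac{27}2r\ln(1/\epsilon)$ steps are made. These steps use the stored basis of $H$ and do not access $L$.

**Proposition 2** *Let $x\in L\cap\Omega$ satisfy $2\sqrt r\,\epsilon\, e\preceq x\preceq e$. Suppose at most $k$ eigenvalues of $x$ are smaller than $1/\kappa$, where $\kappa\ge1$. Then Algorithm 2 executes line 3 at most*

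$$2dk+9\kappa^2\|e-x\|_F^2$$

*times.*

*Proof* Let $c$ be the sum of the spectral idempotents of $x$ whose eigenvalues are smaller than $1/\kappa$. Then $e-c\preceq\kappa x$. Put $L_0=L\cap V_0(c)$, and let $L_1$ be the orthogonal complement of $L_0$ in $L$. By (3), $\dim L_1\le2dk$.

Consider one execution of line 3. Since $\langle x,y\rangle\ge2\sqrt r\epsilon$ and $\|x\|_F\le\sqrt r$,

$$\langle x,z\rangle\ge\langle x,y\rangle-\sqrt r\,\epsilon\ge\tfrac12\langle x,y\rangle>0 .$$

In particular $z\ne0$. Every $h\in L_0$ with $\|h\|_F\le1$ satisfies $h\preceq e-c$, and so

$$\langle h,z\rangle\le\langle e-c,y\rangle+\epsilon\le(\kappa+\tfrac12)\langle x,y\rangle\le3\kappa\langle x,z\rangle .$$

Moreover $\langle e,z\rangle=0$, because $z\in L$ is orthogonal to $P_Le\in H$. The unit vector $w=z/\|z\|_F$ therefore satisfies

$$1=\|P_{L_1}w\|_F^2+\|P_{L_0}w\|_F^2\le\|P_{L_1}w\|_F^2+9\kappa^2\langle x-e,w\rangle^2 .$$

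The vectors $w$ from different executions are orthonormal. Summing over them and applying Bessel's inequality bounds their number by $\dim L_1+9\kappa^2\|x-e\|_F^2$. ∎

The idempotent $c$ occurs only in this proof. The algorithm does not have to locate it.

## 4 Main Procedure

The bound in Proposition 2 is quadratic in $\kappa$. To make the dependence logarithmic, we construct a starting point for Algorithm 1 that already accounts for the $k$ largest eigenvalues of $s^*$.

Let $\mathcal R_k$ be the set of elements of $\overline\Omega$ with at most $k$ nonzero eigenvalues. A few random vectors of $L$ bound the distance to $M$ on all of $\mathcal R_k$ at once.

**Lemma 4** *Let $k\ge1$ and $q=40\Gamma k$. Let $g_1,\dots,g_q$ be independent standard Gaussian vectors in $V$. With probability at least $7/8$,*

$$\|P_Ly\|_F\le2\max_{j\le q}|\langle P_Lg_j,y\rangle|\qquad\text{for all }y\in\mathcal R_k. \tag{6}$$

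*Proof* We first parametrize $\mathcal R_k$, using the classification of simple Euclidean Jordan algebras [17, Chapter V]. For Hermitian matrices over $\mathbb R$, $\mathbb C$ or $\mathbb H$, a cone element of rank at most one has the form $\xi\xi^*$. In a Lorentz algebra or the Albert algebra it has the form $u^2$ with $u\in V_i$. In every case it is the image under a quadratic map of at most $4d$ real parameters. Hence $\mathcal R_k$ is covered by the images of $l^k$ quadratic maps $\phi:\mathbb R^p\to V$, where $p=k\lceil4d\rceil$.

For $y\in\mathcal R_k$, define

$$E_y=\{g:\ 4\langle g,P_Ly\rangle^2-\|P_Ly\|_F^2\ge0\}.$$

Each $E_y$ has Gaussian measure greater than $\frac12$. It suffices to show that the sample meets every $E_y$.

We use Warren's theorem in the form of [19, Corollary 2.1]: if $m\ge p$, then $m$ real polynomials of degree at most $b$ in $p$ variables realize at most $(8\exp(1)\,bm/p)^p$ sign vectors, with zero signs allowed. For fixed $g$, the expression defining $E_{\phi(u)}$ has degree at most four in $u$. So the number of subsets that the sets $E_y$ cut out of any $2q$ points is at most

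$$\Pi=l^k(174\,q/p)^p\le2^{q/40+q/3}.$$

Here we used $q/p\ge40$, together with $\log_2(174t)\le t/3$ for $t\ge40$.

Draw $q$ further independent Gaussian vectors. Let $\mathcal E$ be the event that some $E_y$ contains none of the first $q$ vectors and at least $q/2$ of the last $q$. If (6) fails, then some $E_y$ misses the first sample, and $\mathcal E$ has conditional probability at least $\frac12$.

Now fix the $2q$ vectors and order them uniformly at random. A given subset of size at least $q/2$ lies entirely in the second half with probability at most $2^{-q/2}$. Thus $\Pr(\mathcal E)\le\Pi\,2^{-q/2}$. It follows that (6) fails with probability at most $2^{1-q/8}\le\frac18$. ∎

From the $q$ vectors $P_Lg_j$ we form

$$Y=\operatorname{conv}\Big\{y\in\mathcal R_k:\ |\langle P_Lg_j,y\rangle|\le\frac1{4r}\ \text{ for all } j\le q\Big\},\qquad \hat y=\arg\max_{y\in Y}f(e+y). \tag{7}$$

This is a semialgebraic optimization problem with known data, so solving it requires no projection. We do not know how to solve it in polynomial time. The convex hull is taken so that $\hat y$ satisfies a first-order optimality condition against every candidate.

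**Proposition 3** *Suppose (1) is feasible. With probability at least $3/4$, the set $Y$ is compact and $s_0=e+P_M\hat y$ satisfies*

$$s_0\in\mathcal S,\qquad f(s_0)\ge-1,\qquad\langle s_0^{-1},s^*\rangle\le24\,r^{7/2}q^{1/2}\kappa_k .$$

*Proof* Put $\omega=r\kappa_k$. By Lemma 2, we can write $s^*=y^*+z$ with $y^*\in\mathcal R_k$ and $0\preceq z\preceq\omega e$. Since $s^*-e\in M$,

$$\|P_Ly^*\|_F=\|P_L(e-z)\|_F\le\omega\sqrt r .$$

The vector $y^*$ does not depend on the sample. By Markov's inequality, with probability at least $7/8$,

$$\sum_{j\le q}\langle P_Lg_j,y^*\rangle^2\le8qr\omega^2 .$$

Assume that this inequality and (6) both hold. Then $y^*/\rho\in Y$ for $\rho=12r^{3/2}q^{1/2}\omega$.

By (6) and convexity, every $y\in Y$ has $\|P_Ly\|_F\le1/(2r)$. Hence $\langle x^*,y\rangle$ is bounded on $Y\subseteq\overline\Omega$, and $Y$ is bounded. Being the convex hull of a closed bounded set, it is compact. Next,

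$$s_0=e+\hat y-P_L\hat y\succeq\Big(1-\frac1{2r}\Big)(e+\hat y).$$

This gives $s_0\in\mathcal S$, $f(s_0)\ge r\ln(1-\frac1{2r})\ge-1$, and $s_0^{-1}\preceq2(e+\hat y)^{-1}$.

Optimality of $\hat y$ implies $\langle(e+\hat y)^{-1},e+y\rangle\le r$ for all $y\in Y$. Take $y=y^*/\rho$ and use $s^*\preceq\rho(e+y^*/\rho)$. We obtain $\langle s_0^{-1},s^*\rangle\le2r\rho$, as claimed. ∎

The main procedure finds a suitable $k$ by doubling, so it needs no estimate of any condition measure.

**Algorithm 3** Projection and rescaling$(L)$

1. Run Algorithm 1 from $e$ for at most $14\Gamma$ steps. If it halts, return its solution.
2. For $k=1,2,4,\dots$, make the following trial with $q=40\Gamma k$.
   - Draw fresh standard Gaussian vectors $g_1,\dots,g_q$, and compute each $P_Lg_j$.
   - If $Y$ is unbounded, end the trial. Otherwise solve (7) and compute $s_0=e+P_M\hat y$.
   - If $s_0\in\Omega$, run Algorithm 1 from $s_0$ for at most $q$ steps. If it halts, return its solution.

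Any returned point solves (1), whatever the random choices were.

## 5 Complexity Analysis

A trial of Algorithm 3 uses at most $3q+2$ projections. The next lemma shows how large $q$ has to be.

**Lemma 5** *Suppose (1) is feasible. There is an absolute constant $C$ such that a trial succeeds with probability at least $3/4$ in each of these cases:*

*(i) $k\ge j$ and $q\ge C\sqrt r\ln(2r\kappa_j)$ for some $j\ge1$;*

*(ii) $D\ge\Gamma$ and $q\ge C\,\Gamma^{1/3}D^{2/3}$.*

*Proof* Put $\Lambda=\ln(96r^{7/2}q^{1/2}\kappa_k)$. On the event of Proposition 3, Proposition 1 bounds the number $K$ of steps needed from $s_0$ by

$$K^2\le54\,\Lambda\min\{D+1,\ r\Lambda\}. \tag{8}$$

We show that $K\le q$.

In case (i), write $q=t\sqrt r\ln(2r\kappa_j)$ with $t\ge1$. Since $\kappa_k\le\kappa_j$, we have $\Lambda=O(\ln(2r\kappa_j)+\ln t)$. Then (8) gives $K/q=O((1+\ln t)/t)$.

In case (ii), put

$$B=\Gamma^{1/3}D^{2/3},\qquad \tau=\Gamma^{2/3}D^{1/3},$$

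and write $q=tB$ with $t\ge1$. By (4), $\ln\kappa_k\le40\Gamma D/q\le40\tau$. Also $\ln(2r)=O(\Gamma)=O(\tau)$ and $\ln B\le\ln D=O(\tau)$. Hence $\Lambda=O(\tau+\ln t)$. As $D\tau=B^2$, inequality (8) gives $K/q=O(\sqrt{1+\ln t}\,/\,t)$.

In both cases $K\le q$ once $t$ exceeds an absolute constant. ∎

We can now state the main result. All implied constants are absolute.

**Theorem 1** *Let $\Omega$ be any open symmetric cone, and suppose $L\cap\Omega\ne\emptyset$.*

*(a) Algorithm 3 solves (1) with probability one. Its expected number of projections is*

$$O\big(1+\min\{D,\ \Gamma^{1/3}D^{2/3}\}\big).$$

*For every $j\ge1$, this number is also*

$$O\big(\Gamma j+\sqrt r\,\ln(2r\kappa_j)\big).$$

*These bounds do not charge for solving (7).*

*(b) For $0\le\epsilon\le\delta_\infty/(4\sqrt r)$, Algorithm 2 solves (1) deterministically and never rescales $L$. For every $k\ge0$, its number of projections is at most*

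$$1+2dk+36\,r\kappa_k^2 .$$

*This number is also $O(1+dD/\ln(2d))$. If $\epsilon>0$, the number of other arithmetic operations and spectral decompositions is polynomial in $n$ and $\ln(1/\epsilon)$.*

*Proof* (a) By Lemmas 2 and 3, Algorithm 1 started at $e$ halts within $27D/2$ steps. If $D\le\Gamma$, line 1 therefore finds a solution, and both bounds hold.

Let $D>\Gamma$. Line 1 costs $O(\Gamma)$ projections. Suppose $k^\circ$ is a power of two such that every trial with $k\ge k^\circ$ succeeds with probability at least $3/4$. The trials are independent and their budgets double. The expected total cost is thus

$$O(\Gamma k^\circ)\sum_{i\ge0}2^i4^{-i}=O(\Gamma k^\circ).$$

By Lemma 5, we can choose $k^\circ$ so that $\Gamma k^\circ$ is within a constant factor of either stated bound.

(b) We may assume $k<r$ in the first bound. Take any $x\in L\cap\Omega$ with $\|x\|=1$, and put $x'=(x+\hat x)/2$. Then

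$$2\sqrt r\,\epsilon\,e\preceq x'\preceq e,\qquad\lambda_{k+1}(x')\ge\tfrac12\lambda_{k+1}(x),\qquad\|e-x'\|_F^2\le r .$$

Apply Proposition 2 to $x'$, take the infimum over $x$, and add the projection in line 1.

For the second bound, apply Proposition 2 to $\hat x$ with $\kappa=(2d)^{1/4}$. At most $4D/\ln(2d)$ eigenvalues of $\hat x$ are smaller than $1/\kappa$. Also $\|e-\hat x\|_F^2\le D$, because $(1-t)^2\le-\ln t$ on $(0,1]$. The number of projections is therefore at most

$$1+\frac{8dD}{\ln(2d)}+9\sqrt{2d}\,D .$$

Finally, $\dim H$ increases at each execution of line 3. So line 2 is executed at most $n+1$ times, and each execution has the polynomial cost described in Section 3.2. ∎

### 5.1 A Lower Bound for the Semidefinite Cone

Let $V$ be the space of real symmetric matrices of order $r$. If $k\ge1$ and $\kappa_k\le2$, Theorem 1(b) gives $O(rk)$ projections. With $\epsilon=0$ it needs no information about $\delta_\infty$. We show that rescaling cannot improve this count deterministically.

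We allow more general queries. A query is a vector $y\in V$ together with a self-adjoint positive definite operator $A$ on $V$. The answer is the unique pair $(x,s)\in L\times M$ with $y=Ax+s$. This covers projection onto $TL$ for every invertible linear map $T$, by taking $A=T^*T$.

**Theorem 2** *Let $1\le k\le r/2$. Consider a deterministic algorithm whose only information about $L$ comes from such queries. If it solves every feasible instance with $\kappa_k\le2$, then it makes at least $rk/12$ queries on one of them. No bound on $D$ is imposed on these instances.*

*Proof* For $S\succeq0$ of rank $k$, put $W(S)=\{Z\in V:ZS=0\}$ and $U(S)=W(S)^\perp$. The space $U(S)$ is the tangent space at $S$ to the manifold of positive semidefinite matrices of rank $k$. Their dimensions are

$$\dim U(S)=rk-\binom k2,\qquad\dim W(S)=\binom{r-k+1}2 .$$

The smaller of these two numbers, denoted $m$, is at least $rk/4$.

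After $t$ queries, the adversary holds mutually orthogonal subspaces $L_t,M_t$ of dimension at most $t$. They contain the $x$-parts and the $s$-parts of its answers, respectively. Every $L$ with $L_t\subseteq L\subseteq M_t^\perp$ is consistent with these answers.

The adversary also holds a matrix $S\succeq0$ of rank $k$, and a matrix $X\in W(S)$ with $r-k$ eigenvalues in $(\frac12,1)$, such that

$$X\perp M_t,\qquad S\perp L_t,\qquad L_t\cap W(S)=\{0\},\qquad M_t\cap U(S)=\{0\}. \tag{9}$$

For $t=0$ any such pair will do. We show that this state survives another query $(A,y)$ whenever $3t+3<m$.

Put $B=AL_t+M_t$. If $y\in B$, the answer can be taken in $L_t\times M_t$ and nothing changes. Assume $y\notin B$.

*Perturbing the pair.* The third condition in (9) says that $L_t^\perp$ meets the rank-$k$ manifold transversally at $S$. Near $S$, their intersection is a manifold of dimension at least $m-t>2t+1$. So we can move $S$ arbitrarily little within it and obtain $S\notin B+\mathbb Ry$.

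The fourth condition says that $W(S)+M_t^\perp=V$. Hence $W(S)\cap M_t^\perp$ varies continuously with $S$, and its dimension is at least $m-t>2t+2$. We can therefore choose a new $X$ in this space, close to the old one, with $AX\notin B+\mathbb Ry+\mathbb RS$.

For small moves, (9) and the eigenvalue condition still hold. The vectors $y$, $S$ and $AX$ are now linearly independent modulo $B$.

*Choosing the answer.* Put $L'=L_t+\mathbb RX$ and $M'=M_t+\mathbb RS$. These subspaces are orthogonal. With $Z=(AL'+M')^\perp$ we have $V=AL'\oplus M'\oplus AZ$. Write accordingly

$$y=Aa+b+Az_0 .$$

The independence just obtained gives $z_0\ne0$. Let $Z'=\{z\in Z:\langle Az,z_0\rangle=0\}$. For $z\in Z'$ on the ellipsoid $\langle Az,z\rangle=\langle Az_0,z_0\rangle$, define

$$x=a+\tfrac12(z_0+z),\qquad s=b+\tfrac12A(z_0-z).$$

Then $y=Ax+s$, $x\perp M'$, $s\perp L'$ and $x\perp s$. Furthermore,

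$$\dim Z'\ge n-2t-3>n-m+t\ge\max\{\dim(L_t+W(S)),\ \dim(M_t+U(S))\}.$$

Each of the conditions $x\in L_t+W(S)$ and $s\in M_t+U(S)$ thus confines $z$ to a proper affine subspace of $Z'$. Since $\dim Z'\ge2$, two such subspaces cannot cover the ellipsoid. Choose $z$ outside both, and answer $(x,s)$. Then (9) holds for $L_{t+1}=L_t+\mathbb Rx$ and $M_{t+1}=M_t+\mathbb Rs$.

*Completing the instance.* The adversary can answer any $t<m/3$ queries in this way. Since $W(S)+M_t^\perp=V$, there is $E\in M_t^\perp$ with $E-I\in W(S)$. For small $\eta>0$, the matrix $X+\eta E$ has $k$ eigenvalues equal to $\eta$ and all others in $(\frac12,1)$. Therefore

$$\mathcal O=\{X'\in M_t^\perp\cap\Omega:\ \|X'\|<2\lambda_{k+1}(X')\}$$

is a nonempty open subset of $M_t^\perp$, a space of dimension greater than $t+1$. For each $X'\in\mathcal O$, the instance $L=L_t+\mathbb RX'$ is consistent with the answers, is feasible, and has $\kappa_k\le2$.

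Suppose the algorithm stops at this point and returns $\bar x\in\Omega$. Then $\bar x\notin L_t$, because $S\perp L_t$. Choosing $X'\in\mathcal O$ outside $L_t+\mathbb R\bar x$ gives $\bar x\notin L$, so the output is wrong. A correct algorithm must therefore make at least $m/3\ge rk/12$ queries on some instance in the class. ∎

### 5.2 Comparisons with Earlier Bounds

The table concerns the semidefinite cone of order $r$, with $D\ge r$.

| Method | Projections | Rescalings of $L$ | Other work |
|---|---|---|---|
| [1], von Neumann | $O(r^2D)$ | $O(D)$ | polynomial |
| [1], accelerated | $O(r^{3/2}D)$ | $O(D)$ | polynomial |
| Newton methods [7–9] | $O(D)$ | $O(D)$ | polynomial |
| Computing all of $P_L$ | $O(r^2)$ | none | polynomial |
| Theorem 1(a) | $O(r^{1/3}D^{2/3})$, expected | at most as many | not known to be polynomial |
| Theorem 1(b) | $O(\min_k r(k+\kappa_k^2))$ | none | polynomial for $\epsilon>0$ |

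At $D=r^2$, the better bound in (2) is $O(r^{7/2})$, and the best earlier bound in the table is $O(r^2)$. Theorem 1(a) gives $O(r^{5/3})$.

Now let $k$ and $\kappa_k$ be bounded, and let $D\ge r^2$. Then $\ln\kappa_0$ is of order $D$, so the refined bound of [9] is still of order $D$. The recent barrier of Song and Zhang [20] lowers the number of iterations per digit of accuracy, but its bound also grows with the number of digits. On this class Theorem 1(b) reduces the count from $O(r^2)$ to $O(r)$.

For general cones, Theorem 1(a) is never worse than $O(1+D)$, and it is asymptotically better than that when $D\gg\Gamma$. A Lorentz block has dimension-to-rank ratio equal to half its dimension. For large Lorentz blocks, the improvement therefore begins only when $D$ exceeds their dimension.

## 6 Conclusion

For feasible semidefinite systems with $D\ge r$, the expected number of projections can be reduced from the $O(r^{3/2}D)$ of [1], and the $O(D)$ of Newton's method, to $O(r^{1/3}D^{2/3})$. When a solution has $k$ arbitrarily small eigenvalues, $1\le k\le r/2$, and the others are within a factor of two, the deterministic projection complexity is $\Theta(rk)$ and is attained without rescaling.

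Two questions remain open. We have not shown that the exponent $2/3$ is optimal. We also do not know whether the bound of Theorem 1(a) can be achieved with polynomial work between projections.
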